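# Not Every Margin Needs an Answer: Gap-Optimal Shot Complexity for Quantum Kernel SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees a quantum kernel through shots, random bits whose means are kernel entries. Recent work trains the exact SVM to decision error $\epsilon$ with $\widetilde O(\min\{N\epsilon^{-4},\epsilon^{-6}\})$ shots at fixed regularization. It lowers the second term to $\epsilon^{-(6-2\beta)}$ if every iterate satisfies a margin law of exponent $\beta\le2$. We replace these rates by a single explicit function of the distances between the *optimal* margins and the hinge. One algorithm attains this function on every dataset, up to a $\log\cdot\log\log$ factor, without knowing the distances. Under a margin law imposed only at the optimum, its cost for $\beta\le1$ is
$$\widetilde O\big(\min\{N\epsilon^{-(4-2\beta)/(1+\beta)},\ \epsilon^{-(6-2\beta)/(1+\beta)}\}\big).$$
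The rate $\epsilon^{-2}$ is therefore reached at $\beta=1$, the case of a bounded margin density, where the earlier rate is $\epsilon^{-4}$. A lower bound for fidelity kernels shows that both exponents are optimal. It also matches the general bound for arbitrary distances in $[0,1]$ when $N\ge\epsilon^{-2}$ and the regularization is at most $1/48$.

## 1 Introduction

The fidelity kernel of a quantum feature map is the squared overlap of two encoded states (Havlíček et al., 2019; Schuld & Killoran, 2019). One execution of the overlap circuit reveals one bit about it, so the natural cost of training is the number of executions, or *shots*. Gentinetta et al. (2024) gave polynomial bounds on this cost for support vector machines. Later work distributes shots over Gram entries according to their influence on the classifier (Xu et al., 2026; Miroszewski, 2026).

The closest work is *One Shot Is a Gradient* (Anonymous, 2027), cited below as OSG. It observes that a single weighted shot estimates a coordinate of the dual gradient without bias. Its dual method, RSCA, needs $O(N\epsilon^{-4})$ shots, and its primal method, AMO, needs $\widetilde O(\epsilon^{-6})$. If at most a fraction $O(u^\beta)$ of the margins lie within $u$ of the hinge at every iterate, AMO needs $\widetilde O(\epsilon^{-\max\{2,\,6-2\beta\}})$. OSG also proves that deciding one margin at distance $\Delta$ from the hinge takes order $\Delta^{-2}$ shots. That bound concerns a single decision and leaves the cost of training open.

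Training turns out to be cheaper, because most of the expensive decisions can be skipped. Suppose an example at distance $\Delta$ is kept with probability proportional to $\Delta$ and reweighted when it is kept. Its expected cost and its contribution to the variance are then both proportional to $\Delta^{-1}$. Two obstacles stand between this calculation and an algorithm: the distances are unknown, and they change as the predictor moves.

*Roulette Coordinate Ascent* (RCA) removes both. It measures a dual coordinate at a rate proportional to the distance from that coordinate to the boundary of its interval. When an example has consumed many shots, RCA either discards it or increases its weight, by a mean-preserving lottery. An example that is far from the hinge at the optimum but keeps attracting shots contributes a negative term to the error analysis, and this term pays for the shots. No assumption on the iterates is needed.

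The one-shot gradient is taken from OSG. The lottery is the Russian roulette of Monte Carlo simulation (Kahn, 1955), and the payment argument adapts the self-bounding technique of online learning (Wei & Luo, 2018; Zimmert & Seldin, 2021). Appendix A discusses these and other precedents.

This paper proves the following.

- **A bound for each dataset.** RCA uses $\widetilde O(Q_\star)$ shots, where $Q_\star$ is determined by the optimal margins and never exceeds the worst-case rate of OSG (Theorem 1).
- **A lower bound for the whole training problem.** Fidelity kernels with prescribed distances from the hinge require $\Omega(Q_\star)$ shots from any adaptive algorithm (Theorem 2).
- **Optimal margin exponents.** Under a weaker margin assumption, the $N$-dependent rate of OSG improves polynomially for every $\beta>0$, and its $N$-free rate for every $0<\beta<2$ (Corollary 3, Table 1).

## 2 Setting and oracle model

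The model is that of OSG. There are $N$ examples with labels $y_i\in\{\pm1\}$ and a kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle\in[0,1]$. Write $z_i=y_i\phi(x_i)$ and $r_i(w)=1-\langle w,z_i\rangle$, and let $w^\star$ minimize
$$P(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N (r_i(w))_+ .$$
The *decision error* of $w$ is $e(w)=\sup_x|\langle w-w^\star,\phi(x)\rangle|$, which is at most $\|w-w^\star\|$. The *gap* of example $i$ is $\Delta_i=|r_i(w^\star)|$. Throughout,
$$0<\lambda,\epsilon\le1,\qquad T=(\lambda\epsilon)^{-2},\qquad \ell=2+\log T .$$

Optimality of $w^\star$ is equivalent to the existence of $a^\star\in[0,1]^N$ with
$$\lambda w^\star=\frac1N\sum_i a_i^\star z_i,\qquad a_i^\star=1\text{ if }r_i(w^\star)>0,\qquad a_i^\star=0\text{ if }r_i(w^\star)<0. \tag{1}$$
In particular $\|w^\star\|\le1/\lambda$ and $\lambda\Delta_i\le2$.

**Shot oracle.** The learner knows $y$, $\lambda$ and $\epsilon$. Its only access to the data is to choose a pair $(i,j)$, adaptively, and receive a fresh bit $Z_{ij}\sim\mathrm{Bernoulli}(K(x_i,x_j))$. It outputs the coefficients of a linear combination of the training features.

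**One-shot gradient.** Let $w=\lambda^{-1}\sum_j\alpha_jz_j$, with $\alpha\ge0$ and $A=\sum_j\alpha_j>0$. If $J=j$ with probability $\alpha_j/A$, then
$$\widehat g_i=1-\frac A\lambda\, y_iy_JZ_{iJ}\qquad\text{satisfies}\qquad \mathbb E\,\widehat g_i=r_i(w),\quad|\widehat g_i|\le1+A/\lambda. \tag{2}$$

## 3 Spending shots on undecided examples

### 3.1 One run of Roulette Coordinate Ascent

A run has a precision parameter $L\ge1$ and an integer cap $M\ge1$. For levels $k=0,1,\dots$, define a step size $\eta_k$, a quota $n_k$ and a weight $m_k$ by
$$\Lambda=\lceil2\log(3L)\rceil,\qquad \eta_k=2^{-k-1},\qquad n_k=\frac{\Lambda}{\eta_k^2},\qquad m_k=\max\Big\{\frac1N,\frac1{\eta_k\sqrt L}\Big\}.$$
Put $m_{-1}=1/N$. Example $i$ carries a level $k_i$, a weight $\mu_i$ and a score $\theta_i\in\mathbb R$. Scores are mapped into $(0,1)$ by
$$a(\theta)=\frac12+\frac{\theta}{2(1+|\theta|)} .$$

**Roulette.** To *promote* $i$ to level $k$, toss a fresh coin. With probability $m_{k-1}/m_k$, the example *enters* level $k$ with $\mu_i=m_k$ and $\theta_i=0$. Otherwise $\mu_i=0$ for the rest of the run. All weights start at $1/N$, and every example is promoted to level $0$ before the first step.

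**Steps.** For $t=1,\dots,M$:

1. If $\sum_i\mu_i>8$, abort.
2. Set $\alpha_i=\mu_ia(\theta_i)$ and $w_t=\lambda^{-1}\sum_i\alpha_iz_i$. Define rates and a duration by
$$R_i=\frac{\Lambda L\,\mu_i\eta_{k_i}}{1+|\theta_i|},\qquad h_t=\min\Big\{\frac1{\sum_iR_i},\ 1-\sum_{s<t}h_s\Big\}.$$
Discarded examples have $\alpha_i=R_i=0$, and $1/0=\infty$.
3. Select example $i$ with probability $h_tR_i$, and none with the remaining probability. For the selected example, draw $\widehat g_i$ from Eq. 2 and update
$$\theta_i\leftarrow\theta_i+\eta_{k_i}(1+|\theta_i|)\,\lambda\widehat g_i/9. \tag{3}$$
If this is its $n_{k_i}$-th update at the current level, promote it to level $k_i+1$.
4. If $\sum_{s\le t}h_s=1$, *finish* and return $\bar w=\sum_{s\le t}h_sw_s$.

A run that has not finished after $M$ steps aborts. Every step other than a finishing one selects an example, and every update costs one shot. By step 1, $|\lambda\widehat g_i/9|\le1$.

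### 3.2 Choosing the precision

RCA proceeds in stages $j=1,2,\dots$, with $L=2^j$ and $M=\lfloor\Lambda L/(2380\,T)\rfloor$. It skips the stage if $n_0/m_0>M$. Otherwise it makes $2\nu_j$ pilot runs and one main run, all independent, where $\nu_j=\lceil\log_2(j+1)\rceil$. If the main run and at least $\nu_j$ pilots finish, RCA stops and returns the output of the main run.

## 4 Guarantees and information limits

For $L>0$ and $d\ge0$, let
$$\psi_L(d)=\min\Big\{\frac N{d^2},\ \frac{\sqrt L}{d},\ N^{1/3}L^{2/3},\ L^{3/4}\Big\},\qquad \Psi(L)=\frac1N\sum_{i=1}^N\psi_L(\lambda\Delta_i).$$
The *gap complexity* $Q_\star=Q_\star(\Delta,\lambda,\epsilon)$ is the unique positive solution of
$$Q_\star=\Psi(TQ_\star). \tag{4}$$
The first term of $\psi_L$ is the cost of deciding every example, and the second is the cost of deciding a reweighted sample. The last two cap the cost of examples too close to the hinge to be worth deciding. All proofs are in Appendix B.

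**Theorem 1 (Gap-adaptive training).** *On every dataset, RCA stops almost surely and its output $\widehat w$ satisfies $\mathbb E\|\widehat w-w^\star\|^2\le\epsilon^2$. Its expected number of shots is at most $C\,Q_\star\,\ell\log\ell$, for an absolute constant $C$.*

We always have $Q_\star\le\min\{NT^2,T^3\}$, which is the worst-case rate of OSG, including its dependence on $\lambda$. The gap complexity can be far smaller. For example, suppose a fraction $\pi_0$ of the examples lie exactly on the hinge. Using the third term of $\psi_L$ for them and the first for the others gives
$$Q_\star\le\max\Big\{2\sum_{i:\Delta_i>0}(\lambda\Delta_i)^{-2},\ 8\pi_0^3\,NT^2\Big\}.$$

**Theorem 2 (Lower bound for prescribed gaps).** *Let $\lambda\le1/48$ and $\Delta\in[0,1]^N$. Suppose $Q_\star=Q_\star(\Delta,\lambda,\epsilon)\ge T$, which holds whenever $N\ge\epsilon^{-2}$. There is a finite family of fidelity-kernel datasets on $O(\log(2N))$ qubits with the following properties.*

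1. *Each dataset consists of $N$ groups of twelve examples, and all gaps in group $i$ are at least $\Delta_i/8$.*
2. *Any algorithm that attains decision error at most $\epsilon/300$ with probability at least $2/3$ on every member uses at least $10^{-6}Q_\star$ expected shots on some member.*

On every dataset with property 1, RCA meets this accuracy requirement with $O(Q_\star\ell\log\ell)$ expected shots (Appendix B.4). The two theorems therefore determine the minimax cost over such datasets, jointly in $N$, $\lambda$, $\epsilon$ and $\Delta$, up to the factor $O(\ell\log\ell)$.

**Margin laws.** Let $F(u)$ be the fraction of examples with gap at most $u$.

**Corollary 3 (Optimal margin exponents).** *Fix $\lambda$, $\beta\ge0$ and $C_m\ge1$, and put $\tau=\epsilon^{2/(1+\beta)}$. If*
$$F(u)\le C_mu^\beta\qquad\text{for all }u\ge\tau, \tag{5}$$
*then the expected number of shots of RCA is*
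$$\widetilde O\Big(\min\Big\{N\epsilon^{-\frac{(4-2\beta)_+}{1+\beta}},\ \epsilon^{-\max\{2,\frac{6-2\beta}{1+\beta}\}}\Big\}\Big). \tag{6}$$
*Conversely, let $\lambda\le1/48$ and $C_m\ge2\cdot8^\beta$. Suppose that either $\beta\le1$ and $N\ge\tau^{-\beta}$, or $\beta>1$ and $N\ge\epsilon^{-2}$. Then error $\epsilon/300$ with probability $2/3$ requires at least a constant times the minimum in Eq. 6, even on datasets of size $12N$ that satisfy $F(u)\le C_mu^\beta$ for all $u>0$.*

**Table 1.** Shots needed for decision error $\epsilon$ at fixed $\lambda$, without logarithms.

| $\beta$ | OSG (law at every iterate) | RCA (law at the optimum) |
|---|---|---|
| $0$ | $\min\{N\epsilon^{-4},\epsilon^{-6}\}$ | $\min\{N\epsilon^{-4},\epsilon^{-6}\}$ |
| $1/2$ | $\min\{N\epsilon^{-4},\epsilon^{-5}\}$ | $\min\{N\epsilon^{-2},\epsilon^{-10/3}\}$ |
| $1$ | $\epsilon^{-4}$ | $\min\{N\epsilon^{-1},\epsilon^{-2}\}$ |
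| $3/2$ | $\epsilon^{-3}$ | $\min\{N\epsilon^{-2/5},\epsilon^{-2}\}$ |
| $\ge2$ | $\epsilon^{-2}$ | $\min\{N,\epsilon^{-2}\}$ |

Condition 5 is weaker than the assumption of OSG, which requires the law for small $u$ at all iterates, with constants independent of the accuracy. Those iterates come arbitrarily close to $w^\star$ and gaps are continuous in $w$, so the law passes to the optimum. Enlarging $C_m$ then covers large $u$. Condition 5 also permits support vectors exactly on the hinge.

## 5 Limitations

The results are theoretical, and the constants are large and have not been optimized. RCA needs feedback after each shot, whereas the shared-shot variant of RSCA can measure in one batch. In the worst case our bound has a factor $\ell\log\ell$ that the bound for RSCA lacks. We prove a mean-square guarantee and do not obtain logarithmic dependence on the failure probability.

Theorem 2 concerns the error over all inputs, not only the training points. It says nothing when $Q_\star<T$. It is a statement about classes defined by gaps, so kernels with further structure may be easier.

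## 6 Conclusion

The distances of the optimal margins from the hinge govern how many shots a kernel SVM needs, and an algorithm can exploit them without knowing them. Although one decision at distance $\Delta$ costs $\Delta^{-2}$ shots, training on a large dataset is governed by the average of $\Delta^{-1}$. For this reason a bounded margin density already gives the rate $\widetilde O(\epsilon^{-2})$.

## A Comparison with related work

**Shot allocation.** Xu et al. (2026) and Miroszewski (2026) derive allocation rules from first-order variance calculations. The latter also directs shots to examples whose support-vector status is uncertain. RCA shares that aim, but is analyzed against the exact optimizer and does not assume a stable active set.

**Nested simulation.** Broadie et al. (2011) adapt the number of inner samples to the distance from a threshold. Giles & Haji-Ali (2019) combine this with multilevel Monte Carlo to estimate a threshold probability at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$ under a bounded-density assumption. Their result is the precedent for our rate at $\beta=1$. It concerns fixed conditional means, whereas here every margin depends on the decisions made for all other examples. Random termination with reweighting also underlies the estimators of Rhee & Glynn (2015).

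**Bandits and selective sampling.** Sums of inverse squared gaps are the usual complexity measure for thresholding bandits (Locatelli et al., 2016; see also Tao et al., 2019), where the means are again fixed. Querying at a rate inversely proportional to one plus a score follows Cesa-Bianchi et al. (2006). Our potential is of the log-barrier type used with self-bounding by Wei & Luo (2018). Tsuchiya & Ito (2024) apply self-bounding to paid observations. Adaptive sampling of dual coordinates with exact gradients appears in Csiba et al. (2015).

## B Proofs

### B.1 The gap complexity

For a given $L$, put
$$g(u)=\min\{N/u^2,\sqrt L/u\},\qquad \tau_L=\min\{(N/L)^{1/3},L^{-1/4}\}.$$

**Lemma 4.**

1. *$g(u)\le Lu$ if and only if $u\ge\tau_L$. Moreover $g(\tau_L)=L\tau_L$ and $\psi_L(d)=g(d\vee\tau_L)$.*
2. *For $v\ge0$, $\ \sum_{k:\eta_k>v}\min\{g(\eta_k),L\eta_k\}\le4\psi_L(v)$.*
3. *$\Psi(L)\le\Psi(xL)\le x^{3/4}\Psi(L)$ for $x\ge1$. Equation 4 has a unique positive solution, and $Q\le Q_\star$ if and only if $Q\le\Psi(TQ)$. Also $1/4\le Q_\star\le\min\{NT^2,T^3\}$.*

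*Proof.* The decreasing function $g$ meets $u\mapsto Lu$ at $\tau_L$, and $L\tau_L=\min\{N^{1/3}L^{2/3},L^{3/4}\}$. This proves part 1.

Since $g(2u)\le g(u)/2$, the terms in part 2 with $\eta_k\ge\tau_L$ sum to at most $2g(v\vee\tau_L)$. Other terms occur only if $v<\tau_L$, and they sum to at most $2L\tau_L=2\psi_L(v)$.

Each term of $\psi_L$ is a power of $L$ with exponent in $[0,3/4]$, which gives the scaling inequalities. Hence the continuous function $\Psi(TQ)/Q$ decreases strictly from $\infty$ to $0$. The bound $\lambda\Delta_i\le2$ gives $\Psi(T/4)\ge1/4$. The last two terms of $\psi_L$ give the upper bounds on $Q_\star$. ∎

### B.2 Error and cost of one run

Fix $L$ and $M$. After the run ends, freeze its state and set $h_t=0$. Then $\sum_th_t\le1$, and both $h_t$ and the state $(\mu_{t,i},\theta_{t,i})$ are determined by the history before step $t$.

Let $p_{ik}$ be the probability that example $i$ enters level $k$. Let $s_{ik}$ be its expected number of updates at that level. The expected total quota is
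$$S=\sum_{i,k}n_kp_{ik}.$$
It is finite because only finitely many levels can be reached in $M$ steps. Since $s_{ik}\le n_kp_{ik}$, the expected number of shots is at most $S$.

Let $\chi_{tik}$ indicate that $i$ is at level $k$ with positive weight at the start of step $t$. The definition of the run gives
$$s_{ik}=\mathbb E\sum_t\chi_{tik}h_t\frac{\Lambda Lm_k\eta_k}{1+|\theta_{t,i}|},\qquad \mathbb E\sum_t\chi_{tik}h_t\le p_{ik}\le\frac1{Nm_k}. \tag{7}$$
The last bound is the product of the survival probabilities, and it is an equality for $k=0$. Entering level $k\ge1$ requires $n_{k-1}=n_k/4$ updates at the preceding level, so
$$n_kp_{ik}\le4s_{i,k-1}. \tag{8}$$

**Lemma 5 (Self-bounding inequality).**
$$\lambda^2\Lambda L\ \mathbb E\sum_th_t\|w_t-w^\star\|^2+\sum_{i,k}\frac{\lambda\Delta_i}{\eta_k}\,s_{ik}\le28\,S. \tag{9}$$

*Proof.* Write $a_{t,i}=a(\theta_{t,i})$ and $\xi_t=\sum_i(\mu_{t,i}-1/N)a_i^\star z_i$. By Eq. 1,
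$$\lambda(w_t-w^\star)=\sum_i\mu_{t,i}(a_{t,i}-a^\star_i)z_i+\xi_t .$$
Take the inner product with $w_t-w^\star$, using $\langle w_t-w^\star,z_i\rangle=r_i(w^\star)-r_i(w_t)$. If $\Delta_i>0$ then $a_i^\star\in\{0,1\}$, so Eq. 1 gives, for every $i$,
$$(a_{t,i}-a_i^\star)\,r_i(w^\star)=-\Delta_i|a_{t,i}-a_i^\star|\le-\frac{\Delta_i}{2(1+|\theta_{t,i}|)} .$$
Young's inequality for $\langle w_t-w^\star,\xi_t\rangle$ now yields
$$\frac\lambda2\|w_t-w^\star\|^2+\sum_i\frac{\mu_{t,i}\Delta_i}{2(1+|\theta_{t,i}|)}\le\sum_i\mu_{t,i}(a_i^\star-a_{t,i})\,r_i(w_t)+\frac{\|\xi_t\|^2}{2\lambda}. \tag{10}$$
Multiply by $h_t$, sum over $t$ and take expectations. By Eq. 7, the second term on the left becomes $\sum_{i,k}\Delta_is_{ik}/(2\Lambda L\eta_k)$. We bound the two terms on the right.

*The regret term.* Fix $i$ and $k$. Let $D_t$ be the increment in Eq. 3 if step $t$ updates $i$ at level $k$, and zero otherwise. By Eq. 2, its mean given the history is
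$$\chi_{tik}\,h_t\,\Lambda Lm_k\eta_k^2\,\lambda r_i(w_t)/9 .$$
The contribution of $(i,k)$ to the first term on the right is therefore
$$\frac9{\lambda\Lambda L\eta_k^2}\ \mathbb E\sum_t(a_i^\star-a_{t,i})D_t. \tag{11}$$

Consider the potential $\Phi(\theta)=\theta_+-\frac12\log(1+|\theta|)$. It satisfies $\Phi(0)=0$, $\Phi'=a$ and $\Phi''(\theta)=\frac12(1+|\theta|)^{-2}$. An update from $\theta$ has $|D|\le\eta_k(1+|\theta|)$ with $\eta_k\le1/2$. Along it, $\Phi''\le2(1+|\theta|)^{-2}$, so
$$\Phi(\theta+D)-\Phi(\theta)\le a(\theta)D+\eta_k^2 .$$
The score starts the level at $0$ and ends it at $\Theta=\sum_tD_t$. Telescoping and using $a_i^\star\Theta\le\Theta_+$ gives
$$\mathbb E\sum_t(a_i^\star-a_{t,i})D_t\le\tfrac12\mathbb E\log(1+|\Theta|)+\eta_k^2s_{ik}.$$

Whenever $\chi_{tik}h_t>0$, step 1 ensures $m_k\le8$. Hence
$$\mathbb E|\Theta|\le\mathbb E\sum_t\chi_{tik}h_t\Lambda Lm_k\eta_k^2\le2\Lambda L\,p_{ik}.$$
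Also $\Theta=0$ unless $i$ enters level $k$. Jensen's inequality, conditional on entry, gives
$$\mathbb E\log(1+|\Theta|)\le p_{ik}\log(1+2\Lambda L)\le p_{ik}\Lambda,$$
because $\log(3L)\le\Lambda/2$ and $\log\Lambda\le\Lambda/2$. The sum of Eq. 11 over $(i,k)$ is thus at most
$$\frac9{\lambda\Lambda L}\sum_{i,k}\Big(\frac{n_kp_{ik}}2+s_{ik}\Big)\le\frac{27S}{2\lambda\Lambda L}.$$

*The roulette term.* Promotions preserve the conditional mean of each weight. So $\xi$ is a martingale, equal to zero before the initial promotions. A promotion of $i$ to level $k$ is attempted with probability $p_{ik}m_k/m_{k-1}$. It changes $\mu_i$ with conditional variance $m_{k-1}(m_k-m_{k-1})$. Orthogonality of martingale increments gives
$$\mathbb E\|\xi_{M+1}\|^2\le\sum_{i,k}p_{ik}\,m_k(m_k-m_{k-1})\le\frac S{\Lambda L}.$$
For the last step, either $m_k=m_{k-1}=1/N$ or $m_k^2=n_k/(\Lambda L)$. Since $h_t$ and $\xi_t$ are determined before step $t$, conditional Jensen gives
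$$\mathbb E\sum_th_t\|\xi_t\|^2\le\mathbb E\sum_th_t\|\xi_{M+1}\|^2\le\frac S{\Lambda L}.$$

The right side of Eq. 10 therefore totals at most $14S/(\lambda\Lambda L)$. Multiplying by $2\lambda\Lambda L$ proves Eq. 9. ∎

**Lemma 6 (Two bounds on the quota).** *We have $S\le2^{24}\Lambda\Psi(L)$ and $n_0/m_0\le S\le n_0/m_0+4M$.*

*Proof.* Level $0$ contributes exactly $n_0/m_0$ to $S$. By Eq. 8 the other levels contribute at most $4M$. This proves the second claim.

For the first, call $(i,k)$ *late* if $\eta_k\le\lambda\Delta_i/448$. Then $k\ge1$ and $\lambda\Delta_i/\eta_{k-1}\ge224$. By Eqs. 8 and 9,
$$\sum_{\text{late}}n_kp_{ik}\le\frac4{224}\sum_{i,k}\frac{\lambda\Delta_i}{\eta_k}s_{ik}\le\frac S2 .$$
So the pairs that are not late carry at least half of $S$.

For every pair, Eq. 7 gives $Nn_kp_{ik}\le n_k/m_k=\Lambda g(\eta_k)$. For $k\ge1$, Eqs. 7 and 8 also give
$$Nn_kp_{ik}\le4Ns_{i,k-1}\le4\Lambda L\eta_{k-1}=8\Lambda L\eta_k .$$
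The bound $Nn_kp_{ik}\le8\Lambda L\eta_k$ holds for $k=0$ too, because $g(\eta_0)\le2\sqrt L\le8L\eta_0$. Lemma 4(2) now yields
$$S\le\frac{16\Lambda}N\sum_i\ \sum_{k:\eta_k>\lambda\Delta_i/448}\min\{g(\eta_k),L\eta_k\}\le\frac{64\Lambda}N\sum_i\psi_L\Big(\frac{\lambda\Delta_i}{448}\Big).$$
Finally, $\psi_L(d/448)\le448^2\psi_L(d)$ and $64\cdot448^2<2^{24}$. ∎

### B.3 Proof of Theorem 1

**Shots.** Write $L=xTQ_\star$. For $x\ge1$, Lemma 4(3) gives $\Psi(L)\le x^{-1/4}L/T$ and $L/T\ge x/4$. By Lemma 6 there is thus an absolute constant $x_0\ge8$ such that $x\ge x_0$ implies $M\ge1$ and $S\le M/8$. Such a stage is not skipped, because $n_0/m_0\le S$.

At such a stage a run aborts with probability at most $1/4$:

- The total weight is a nonnegative martingale of mean one. By the maximal inequality it ever exceeds $8$ with probability at most $1/8$.
- Aborting at the cap requires $M$ updates, which has probability at most $S/M\le1/8$.

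By Chebyshev's inequality, more than $\nu_j$ pilots abort with probability at most $(3\nu_j/8)/(\nu_j/2+1)^2\le3/16$. Once reached, the stage therefore stops RCA with probability at least $\frac{13}{16}\cdot\frac34>\frac35$. In particular RCA stops almost surely.

Let $j_0$ be the first stage with $x\ge x_0$. Then $2^{j_0}=O(TQ_\star)$, and $j_0=O(\ell)$ because $Q_\star\le T^3$. Stage $j$ uses at most $(2\nu_j+1)M=O(j\log(j+1)\,2^j/T)$ shots. It is reached with probability at most $(2/5)^{(j-j_0)_+}$. Summing over $j$ gives $O(Q_\star\ell\log\ell)$.

**Error.** At any stage that is not skipped, Lemma 6 gives $S\le5M$. By convexity and Eq. 9,
$$\mathbb E\big[\|\bar w-w^\star\|^2\,\mathbf 1\{\text{the run finishes}\}\big]\le\frac{140M}{\lambda^2\Lambda L}\le\frac{\epsilon^2}{17}.$$
For such a stage $j$, let $\rho_j$ be the probability of reaching it. Let $\pi_j$ be the probability that one run finishes, and $q_j$ the probability that at least $\nu_j$ pilots finish. Independence of the runs gives
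$$\mathbb E\|\widehat w-w^\star\|^2\le\frac{\epsilon^2}{17}\sum_j\rho_jq_j,\qquad \sum_j\rho_jq_j\pi_j=1 .$$
Stages with $\pi_j\ge1/16$ contribute at most $16$ to $\sum_j\rho_jq_j$. For the others, a union bound gives $q_j\le(4\pi_j)^{\nu_j}\le(j+1)^{-2}$, so they contribute at most $1$. ∎

### B.4 Proof of Theorem 2

If $N\ge\epsilon^{-2}$, all four terms of $\psi_{T^2}(\lambda\Delta_i)$ are at least $T$. Then $Q_\star\ge T$ by Lemma 4(3), as the theorem asserts.

The proof is an Assouad-type argument with one hidden sign for each block of examples. Set $L=TQ_\star$, so that $\sqrt L\le Q_\star$. We have $\tau_L<\lambda$. Otherwise Lemma 4(1) would give $L/T=\Psi(L)=L\tau_L$, and hence $\tau_L=\lambda^2\epsilon^2<\lambda$.

**Blocks.** Let $u_i$ be the largest number $2^j\tau_L$, with $j\ge0$ an integer, that is at most $\lambda\Delta_i\vee\tau_L$. Then $\lambda\Delta_i/2\le u_i\le\lambda$ and $\psi_L(\lambda\Delta_i)\le g(u_i)$. Put
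$$m(u)=\max\Big\{\frac1N,\frac1{u\sqrt L}\Big\}=\frac1{u^2g(u)} .$$
For each value $u$, split the indices with $u_i=u$ into *full* blocks of size $\lceil Nm(u)/4\rceil$ and at most one smaller block. A block $b$ has scale $u_b$ and mass $\mu_b=|b|/N$.

A full block satisfies $m(u_b)/4\le\mu_b\le m(u_b)$, so $\mu_bg(u_b)\le u_b^{-2}$. A smaller block satisfies $\mu_bg(u_b)\le u_b^{-2}/4$. It can exist only if $Nm(u_b)>4$. In that case $g(u_b)=\sqrt L/u_b$, and $g(u_b)\le Lu_b$ gives $u_b^{-2}\le\sqrt L$.

The smaller blocks have distinct dyadic scales, so together they contribute at most $\sqrt L/3\le Q_\star/3$ to $\sum_b\mu_bg(u_b)$. This sum is at least $\Psi(L)=Q_\star$. Hence
$$V:=\sum_{b\text{ full}}u_b^{-2}\ge\tfrac23Q_\star. \tag{12}$$

**The datasets.** Inputs are real unit vectors $x$, encoded as the states $(|0\rangle+\sum_{l\ge1}x_l|l\rangle)/\sqrt2$. The fidelity kernel is $K(x,x')=(1+\langle x,x'\rangle)^2/4$, and it satisfies
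$$K(x,x')-K(-x,x')=\langle x,x'\rangle. \tag{13}$$
Define
$$\delta_b=\frac{u_b}{2\lambda}\le\frac12,\qquad \gamma_b^2=\min\Big\{\frac18,\frac{u_b}{\mu_b}\Big\},\qquad \kappa^2=\frac{4\lambda}{\sum_b\mu_b(1-\delta_b)}\le8\lambda .$$

Take orthonormal vectors $e_0$ and $e_{b,s}$, for all blocks $b$ and $s=\pm1$. For each $(b,s)$ take a further plane, orthogonal to all other vectors and planes, with three unit vectors $o_{b,s,1},o_{b,s,2},o_{b,s,3}$ that sum to zero. The total dimension is at most $6N+1$. For a vector $\sigma$ of signs indexed by the blocks, put
$$c_{b,s}=\kappa(1+s\sigma_b\delta_b)e_0+\gamma_be_{b,s},\qquad v_{b,s,r}=c_{b,s}+\sqrt{1-\|c_{b,s}\|^2}\;o_{b,s,r}.$$
Here $\|c_{b,s}\|^2\le18\lambda+1/8\le1/2$. Group $i\in b$ consists of the twelve labeled examples $(y\,v_{b,s,r},\,y)$ with $y,s\in\{\pm1\}$ and $r\in\{1,2,3\}$. The labels do not depend on $\sigma$.

**The optimum.** Give $a^\star=1$ to the examples with $s=-\sigma_b$, and $a^\star=0$ to the others. Substitute this into the first formula of Eq. 1, with $12N$ examples. By Eq. 13 and the cancellation of the vectors $o_{b,s,r}$, the resulting predictor is $x\mapsto\langle W,x\rangle$, where
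$$W=\frac1{4\lambda}\sum_b\mu_bc_{b,-\sigma_b}=\frac{e_0}\kappa+\sum_b\omega_be_{b,-\sigma_b},\qquad \omega_b=\frac{\mu_b\gamma_b}{4\lambda}.$$
Examples with $s=\sigma_b$ have margin $1+\delta_b$. The others have margin $1-\delta_b+\omega_b\gamma_b\le1-\delta_b/2$. All of Eq. 1 holds, so this predictor is optimal. The gaps in group $i\in b$ are at least $\delta_b/2\ge\Delta_i/8$, which proves property 1.

**Information in one shot.** Two examples with the same $(b,s,r)$ have kernel value $0$ or $1$, whatever $\sigma$ is. Up to a fixed sign, the other inner products are:

- $(3\|c_{b,s}\|^2-1)/2$, for equal $(b,s)$ and different $r$;
- $\kappa^2(1+s\sigma_b\delta_b)(1+s'\sigma_{b'}\delta_{b'})$, for $(b,s)\ne(b',s')$.

All lie in $[-1/2,1/2]$, so the corresponding kernel values lie in $[1/16,9/16]$.

Flipping $\sigma_b$ affects only pairs with an endpoint in block $b$. It changes their inner product by at most $6\kappa^2\delta_b\le24u_b$, and hence their kernel value by at most $18u_b$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence of one such shot is at most $6000u_b^2$.

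**Accuracy reveals the signs.** Write the output as $\widehat f=\sum_j\zeta_jK(x_j,\cdot)$, and put $\widehat W=\frac12\sum_j\zeta_jx_j$. By Eq. 13, $\widehat f(x)-\widehat f(-x)=2\langle\widehat W,x\rangle$. The decision error is therefore at least $\|\widehat W-W\|$.

The coordinates $\langle\widehat W,e_{b,s}\rangle$ are functions of $\zeta$ that do not involve $\sigma$. Let $\widehat\sigma_b=1$ if $\langle\widehat W,e_{b,-1}\rangle\ge\langle\widehat W,e_{b,1}\rangle$, and $\widehat\sigma_b=-1$ otherwise. If $\widehat\sigma_b\ne\sigma_b$, these two coordinates contribute at least $\omega_b^2/2$ to $\|\widehat W-W\|^2$.

By definition $m(u_b)\ge1/(u_b\sqrt L)$, and $g(u_b)\le Lu_b$ gives $m(u_b)\ge1/(Lu_b^3)$. For a full block it follows that
$$\frac{\omega_b^2}2=\frac{\min\{\mu_b^2/8,\ \mu_bu_b\}}{32\lambda^2}\ge\frac1{4096\,\lambda^2Lu_b^2}=\frac{\epsilon^2}{4096\,Q_\star u_b^2}.$$
Define the loss $Y=\sum_{b\text{ full}}u_b^{-2}\mathbf 1\{\widehat\sigma_b\ne\sigma_b\}$, which never exceeds $V$. If the decision error is at most $\epsilon/300$, then $Y\le4096\,Q_\star/300^2\le V/12$ by Eq. 12. An algorithm as in property 2 thus satisfies
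$$\mathbb E_\sigma Y\le\frac V{12}+\frac V3=\frac{5V}{12}\qquad\text{for every }\sigma. \tag{14}$$

**Counting shots.** We may assume that the expected number of shots is finite for every $\sigma$. We use the following change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Consider two oracles and an adaptive procedure that stops almost surely. For any event $E$ determined by its transcript, $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$ is at most the sum, over possible queries, of the expected count under $\mathbb P$ times the divergence of one answer.

Let $\bar n_b$ be the expected number of shots touching block $b$, and $\bar Q$ the expected total, both for uniformly random $\sigma$. Then $\sum_b\bar n_b\le2\bar Q$. Apply the inequality to $\sigma$ and its flip at $b$, with $E=\{\widehat\sigma_b=1\}$. Pinsker's inequality, followed by averaging over $\sigma$ and Jensen's inequality, gives
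$$\mathbb P(\widehat\sigma_b\ne\sigma_b)\ge\tfrac12-\tfrac12\sqrt{3000\,u_b^2\,\bar n_b}.$$
By Cauchy–Schwarz, $\mathbb EY\ge V/2-\frac12\sqrt{6000\,V\bar Q}$. Together with Eqs. 12 and 14, this gives $\bar Q\ge V/216000\ge10^{-6}Q_\star$. ∎

**The matching upper bound.** Take any dataset with property 1, and let $Q'$ be its gap complexity at accuracy $\epsilon/600$. Its function $\Psi'$ is at most $12\cdot8^2\,\Psi$. If $Q'\ge Q_\star$, Lemma 4(3) gives
$$Q'\le768\,(600^2Q'/Q_\star)^{3/4}Q_\star,$$
so $Q'=O(Q_\star)$ in every case. By Theorem 1 and Markov's inequality, RCA attains error $\epsilon/300$ with probability at least $3/4$, using $O(Q_\star\ell\log\ell)$ expected shots.

### B.5 Proof of Corollary 3

**Upper bound.** For $s\in\{1,2\}$, let $H_s=N^{-1}\sum_i(\Delta_i\vee\tau)^{-s}$. Treating $\Delta_i\ge\tau$ and $\Delta_i<\tau$ separately gives
$$\Psi(L)\le H_1\max\{\sqrt L/\lambda,\ \tau L^{3/4}\},\qquad \Psi(L)\le H_2\max\{N/\lambda^2,\ \tau^2N^{1/3}L^{2/3}\}.$$
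Substituting $L=TQ_\star$ and solving for $Q_\star$ yields
$$Q_\star\le\max\{TH_1^2/\lambda^2,\ T^3(\tau H_1)^4\},\qquad Q_\star\le\max\{NH_2/\lambda^2,\ NT^2(\tau^2H_2)^3\}. \tag{15}$$
If $\beta\le s$, Condition 5 gives
$$H_s=s\int_\tau^\infty F(u)\,u^{-s-1}\,du\le1+sC_m\tau^{\beta-s}\log(1/\tau).$$
Recall that $T=\lambda^{-2}\tau^{-(1+\beta)}$. The first bound in Eq. 15 is then $\widetilde O(\tau^{\beta-3})$ for $\beta\le1$, and the second is $\widetilde O(N\tau^{\beta-2})$ for $\beta\le2$. These are the two terms of Eq. 6 in those ranges.

For larger $\beta$, observe that Condition 5 implies the same condition for any $\beta'\le\beta$, with threshold $\tau'=\epsilon^{2/(1+\beta')}$. Indeed, for $\tau'\le u\le\tau$,
$$F(u)\le C_m\tau^\beta\le C_m(\tau')^{\beta'}\le C_mu^{\beta'},$$
and the range $u\ge\tau$ is immediate from $F\le1\le C_m$. Use $\beta'=1$ for the first bound and $\beta'=2$ for the second, and apply Theorem 1.

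**Lower bound.** For $\beta>1$, take every $\Delta_i=1$ in Theorem 2. The resulting datasets satisfy $F(u)\le(8u)^\beta$, and $Q_\star\ge T\ge\epsilon^{-2}$.

For $\beta\le1$, set $\Delta_i=\tau$ for $\lceil N\tau^\beta\rceil\le2N\tau^\beta$ indices and $\Delta_i=1$ for the rest. Datasets with property 1 then satisfy $F(u)\le2(8u)^\beta$ for all $u>0$. Moreover $\Psi(L)\ge\tau^\beta\psi_L(\lambda\tau)$.

We first check the hypothesis $Q_\star\ge T$. Using $N\tau^\beta\ge1$ and $\tau\le\epsilon\le\tau^\beta$,
$$\Psi(T^2)\ge\min\big\{(\lambda\tau)^{-2},\ T\tau^{\beta-1}/\lambda,\ T(\tau^{2\beta}T)^{1/3},\ \tau^\beta T^{3/2}\big\}\ge T .$$

Now let $n=\min\{N,1/\tau\}$ and $Q_0=n\tau^{\beta-2}$, which is the minimum in Eq. 6. Since $TQ_0\ge n\tau^{-3}$,
$$\psi_{TQ_0}(\lambda\tau)\ge\tau^{-2}\min\big\{N,\ (n/\tau)^{1/2},\ N^{1/3}n^{2/3},\ n^{3/4}\tau^{-1/4}\big\}\ge n\tau^{-2}.$$
Hence $\Psi(TQ_0)\ge Q_0$, and Lemma 4(3) gives $Q_\star\ge Q_0$. Theorem 2 completes the proof. ∎
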